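# Exact Limits of Superefficiency in Lipschitz Regression under Irregular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guerre (2000) bounded by 2 the integrated squared error of a nearest neighbor estimate, weighted by a design-dependent rate. We study how far this bound can be lowered when the errors are Gaussian and the Lipschitz regression function stays fixed as the sample grows. First let the design be an arbitrary process in a complete separable metric space, independent of the errors, and let the loss be carried by a compact purely unrectifiable set of recurrent points. Then every nonempty open subset of the Lipschitz class has asymptotically the same minimax risk as the whole class, and no estimate improves on the minimax constant at a generic function. Next let the design be i.i.d., with any law on a doubling space. Then the best constant attainable at every fixed function equals the upper limit of the minimax risk over the purely unrectifiable part of the law. This identity can fail if the space is not doubling. In Euclidean space, a single estimate attains the constant for all design laws, up to a factor depending on the dimension.

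*AMS subject classifications:* 62G08, 62C20, 28A75.

*Key words and phrases:* Alberti representation, arbitrary sampling, design adaptation, individual lower bound, superefficiency.

## 1. INTRODUCTION

Suppose that

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$

where the $X_i$ lie in a complete separable metric space $(\mathcal X,d)$, the $\varepsilon_i$ are i.i.d. standard normal and independent of the design, and $m$ is $L$-Lipschitz. The positive constants $L$ and $\sigma$ are known. Replacing $Y_i$ by $Y_i/\sigma$ and $d$ by $Ld/\sigma$, we take $L=\sigma=1$, and we write $C$ for the class of 1-Lipschitz functions.

Let $B(x,h)$ denote a closed ball, let $\nu_n=\sum_{i\le n}\delta_{X_i}$, and put

$$h_n(x)=\min\{h>0:\ h^2\nu_n(B(x,h))\ge1\},\qquad R_n(x)=1/h_n(x).\tag{1.2}$$

Guerre (2000) constructed a nearest neighbor estimate $\hat m_n(x)$ whose bias and standard deviation, given the design, are both at most $h_n(x)$. For an estimate $T=\{T_n\}$ and a measure $\mu_n$ of mass at most one, which may depend on $X_1,\dots,X_n$, define

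$$\rho_n(T,m)=\mathbb E_m\int R_n^2\,(T_n-m)^2\,d\mu_n .$$

His Theorem 1 gives $\rho_n(\hat m,m)\le2$ for every design. The smallest bound that holds uniformly in $m$ is the minimax risk $M_n=M_n(C)$, where

$$M_n(O)=\inf_{T_n}\sup_{m\in O}\rho_n(T,m),\qquad O\subset C .$$

The least favorable function in $M_n$ changes with $n$, whereas the function generating the data does not. We therefore ask for the value of

$$I=\inf_T\ \sup_{m\in C}\ \limsup_{n\to\infty}\rho_n(T,m).\tag{1.3}$$

Minimax lower bounds for design-dependent rates were given by Gaïffas (2009) for inhomogeneous densities and by Kpotufe (2011) for doubling measures. They do not bound (1.3) from below. Indeed, Brown, Low, and Zhao (1997) showed that a nonparametric estimate can be superefficient at every parameter, to an extent that depends on the model. Lower bounds at a fixed function appear in Birgé (1986) for densities. For regression, Antos, Györfi, and Kohler (2000) proved such bounds under the uniform design, at any rate faster than the minimax rate. We know of no earlier work that identifies the constant (1.3) under a general design.

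The answer depends on the part of the design that cannot be reached along curves. Theorem 1 shows that $I=\limsup M_n$ under arbitrary sampling when the loss is carried by a compact purely unrectifiable set of recurrent points. Not even a constant factor can then be gained. This covers Hölder classes of order less than one on any compact set of recurrent points. Theorem 2 treats an i.i.d. design with law $\mu$ on a doubling space, with $\mu_n=\mu$. Without any condition on $\mu$, it gives

$$I=\limsup_{n\to\infty}\ \inf_{T_n}\ \sup_{m\in C}\ \mathbb E_m\int_U R_n^2(T_n-m)^2\,d\mu,\tag{1.4}$$

where $U$ is a purely unrectifiable set of largest mass. The set $U$ thus keeps its full minimax risk, and its complement contributes nothing.

Testing arguments lose constants, so the lower bound is proved by simulation. We transform data from any $m\in C$ into data from a function in a prescribed open set, almost without weakening the signal where the loss is measured. The geometric step extends constructions of Bate (2020) and Aliaga *et al.* (2022). The upper bound averages along the curves provided by Bate (2015).

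Section 2 proves the lower bound and Section 3 derives (1.4). Section 4 contains examples and treats an unknown design law. Section 5 concludes, and two appendixes hold the remaining proofs.

## 2. AN EXACT LOWER BOUND UNDER ARBITRARY SAMPLING

Estimates are Borel functions of $x$ and the data. Unless stated otherwise, they may use the law of the design. The Lebesgue measure of $E\subset\mathbb R$ is written $|E|$.

**Definition 1.** A *fragment* is a bi-Lipschitz map $\gamma$ from a compact set $\operatorname{Dom}\gamma\subset\mathbb R$ into $\mathcal X$. A Borel set $S$ is *purely unrectifiable* if $|\gamma^{-1}(S)|=0$ for every fragment $\gamma$. A point is *recurrent* if, almost surely, some subsequence of $\{X_i\}$ converges to it.

At a recurrent point, $h_n\to0$ almost surely. Recurrence is the condition for consistent estimation in Theorem 2 of Guerre (2000).

Give $C$ the topology of pointwise convergence. Evaluation on a countable dense set identifies $C$ with a closed subset of $\mathbb R^{\mathbb N}$, so Baire's theorem applies. A property holds for *generic* $m$ if it holds on a dense $G_\delta$ subset of $C$.

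**THEOREM 1.** *In model (1.1), let the design process be arbitrary. Let the $\mu_n$ be carried by a compact purely unrectifiable set $S$ whose points are all recurrent.*

1. *For every nonempty open $O\subset C$, $M_n-M_n(O)\to0$.*
2. *For every estimate $T$, a generic $m\in C$ satisfies $\limsup\rho_n(T,m)\ge\limsup M_n$.*

*In particular, $I=\limsup M_n$.*

The proof needs a function that looks like one given function at large scales and like another at small scales. Write $S_r=\{x:d(x,S)\le r\}$. For a pair $(z,z')$, write $\Delta f=f(z')-f(z)$.

**Lemma 1.** *Let $S$ be compact and purely unrectifiable, and let $0<\theta<1$. There is $r\in(0,1]$ with the following property. For all $f,g\in C$, some $F\in C$ satisfies $|F-g|\le\theta$ on $\mathcal X$ and*

$$|\Delta F-(1-\theta)\Delta f|\le\theta\,d(z,z')\quad\text{whenever } z,z'\in S_r,\ d(z,z')\le r .$$

*Proof of Lemma 1.* See Appendix A.

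The case $f=0$ is essentially the flattening result of Bate (2020, Section 3) and Aliaga *et al.* (2022, Theorem A). The general case is related to the $M$-ideal property of little Lipschitz spaces (Kalton, 2004).

We also use truncation. For $c>0$, let $[Z]_c$ be the projection of $Z$ on the interval with center $\hat m_n(x)$ and radius $c\,h_n(x)$. Comparing $[Z]_c$ with $[m(x)]_c$ gives

$$R_n\,|[Z]_c-m|\le\min(R_n|Z-m|,\,2c)+(R_n|\hat m_n-m|-c)_+ .\tag{2.1}$$

Given the design, the last term has second moment at most

$$\psi(c)^2:=\mathbb E(1+|\varepsilon_1|-c)_+^2,$$

which tends to zero as $c\to\infty$.

*Proof of Theorem 1.* Fix $g\in O$ and a small $\theta>0$. Take $r$ from Lemma 1 and set

$$r_0=\frac{\theta r}{20},\qquad \kappa=r_0e^{-5/\theta},\qquad \lambda=\frac{1-\theta}{1+\theta},$$

$$s(x)=\max(d(x,S),\kappa),\qquad \chi(x)=\frac\theta5\Big(\log\frac{r_0}{s(x)}\Big)_+ .$$

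Then $0\le\chi\le1$, and $\chi=1$ on $S$.

*Step 1: mapping $C$ into $O$.* Let $z_1,\dots,z_p\in S$ be a $\kappa$-net of $S$. For each $q$ in the countable set $\kappa\mathbb Z^p$, define

$$f_q(x)=\min_j\{q_j+d(x,z_j)\},$$

and let $F_q$ be given by Lemma 1 for $f_q$ and $g$. For $m\in C$ and $\xi\in[0,1)$, put $q_j=\kappa\lfloor m(z_j)/\kappa+\xi\rfloor$. The function $u=m-f_q$ satisfies

$$|u(x)|\le2d(x,S)+3\kappa\le5s(x).$$

We claim that $G=F_q+(1-\theta)\chi u$ is $(1+\theta)$-Lipschitz. Take $z,z'$ with $s(z)\le s(z')$ and write $d=d(z,z')$.

- If $s(z)\ge r_0$, then $\Delta G=\Delta F_q$.
- If $d\ge r/2$, then $|\chi u|\le5r_0$ gives $|\Delta G|\le d+10r_0\le(1+\theta)d$.
- Otherwise both points lie in $S_r$, and
$$\Delta G=\{\Delta F_q-(1-\theta)\Delta f_q\}+(1-\theta)\{(1-\chi(z'))\Delta f_q+\chi(z')\Delta m\}+(1-\theta)u(z)\Delta\chi .$$
Since $|\Delta\chi|\le\theta d/(5s(z))$, the three terms are bounded in absolute value by $\theta d$, $(1-\theta)d$, and $\theta d$.

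Thus $m^*=G/(1+\theta)$ belongs to $C$. Moreover $|m^*-g/(1+\theta)|\le2\theta$ everywhere. For small $\theta$, it follows that $m^*\in O$ for all $m$ and $\xi$. We can write

$$m^*=A_q+\lambda\chi m,$$

where the function $A_q$ depends on $(m,\xi)$ only through $q$.

*Step 2: simulating data from $m^*$.* Let $\xi$ be uniform and let the $\varepsilon_i'$ be standard normal, all independent of each other and of the data. Define

$$Y_i^q=A_q(X_i)+\lambda\chi(X_i)Y_i+\{1-\lambda^2\chi(X_i)^2\}^{1/2}\varepsilon_i'.$$

Given $\xi$, the function $m^*$ is nonrandom, and the pairs $(X_i,Y_i^q)$ follow (1.1) with regression function $m^*$. Let $T_n^q$ be an arbitrary estimate $T_n$ computed from these pairs, and put $Z_q=(T_n^q-A_q)/\lambda$. On $S$ we have $Z_q-m=(T_n^q-m^*)/\lambda$. Therefore

$$\mathbb E\int R_n^2(Z_q-m)^2d\mu_n\le\lambda^{-2}\sup_{m'\in O}\rho_n(T,m').\tag{2.2}$$

*Step 3: recovering $q$.* Set $\hat q_j=\kappa\lfloor\hat m_n(z_j)/\kappa+\xi\rfloor$. For real $a,a'$, the integers $\lfloor a+\xi\rfloor$ and $\lfloor a'+\xi\rfloor$ differ with probability $\min(1,|a-a'|)$. Hence, uniformly in $m$,

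$$\mathbb P(\hat q\ne q)\le p_n:=\sum_{j\le p}\mathbb E\min\{1,\sqrt2\,h_n(z_j)/\kappa\},$$

and $p_n\to0$ by recurrence.

Average $[Z_{\hat q}]_c$ over $\xi$ and the $\varepsilon_i'$. The result is an estimate. Jensen's and Minkowski's inequalities, with (2.1) and (2.2), bound its risk at every $m\in C$. Taking the infimum over $T_n$ gives

$$M_n^{1/2}\le\lambda^{-1}M_n(O)^{1/2}+2c\,p_n^{1/2}+\psi(c).$$

Let $n\to\infty$, then $c\to\infty$, then $\theta\to0$. As $M_n(O)\le M_n\le2$, Statement 1 follows.

*Step 4: category.* The Gaussian likelihood is continuous in $m$, so Fatou's lemma shows that $\rho_n(T,\cdot)$ is lower semicontinuous. For rational $a<\limsup M_n$ and $k\ge1$, the set

$$\{m:\ \rho_n(T,m)\le a\text{ for all }n\ge k\}$$

is therefore closed. By Statement 1, its interior is empty. Baire's theorem gives Statement 2. Finally, estimates whose maximal risk is within $1/n$ of $M_n$ show that $I\le\limsup M_n$. ∎

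We next check that the constants in Theorem 1 do not vanish in the usual settings. Call $\mathcal X$ *doubling*, with constant $D$, if every ball is covered by $D$ balls of half its radius. Every closed subset of a Euclidean space is doubling. The condition places no restriction on the design law.

**Proposition 1.** *Let $\mathcal X$ be doubling and let the $\mu_n$ be carried by a compact set $S$. For a deterministic design, $M_n\ge\mu_n(S)/(400D^6)$. For an i.i.d. design with law $\mu$ and $\mu_n=\mu|_S$, $\liminf M_n\ge\mu(S)/(400D^6)$.*

*Proof of Proposition 1.* See Appendix A.

## 3. THE EXACT CONSTANT FOR I.I.D. DESIGNS

Let the $X_i$ now be i.i.d. with law $\mu$. For a Borel set $V$, write $\rho_n^V$ and $M_n^V$ for the risks with $\mu_n=\mu|_V$. Write $\rho_n$ and $I(\mu)$ when $V=\mathcal X$.

We need the following decomposition. *There is a purely unrectifiable Borel set $U$ such that*

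$$\mu|_{U^c}=\int\mu_\gamma\,P(d\gamma),\tag{3.1}$$

*where $P$ is a Borel probability measure on fragments and each $\mu_\gamma$ is absolutely continuous with respect to length on the image of $\gamma$.* Fragments are metrized here by the Hausdorff distance between their graphs. Formula (3.1) is called an Alberti representation.

To obtain it, we use Bate (2015, Corollary 5.8). For each Lipschitz $\varphi:\mathcal X\to\mathbb R$, that result provides a Borel set $U_\varphi$ with two properties: $\mu$ restricted to $U_\varphi^c$ has an Alberti representation, and $U_\varphi$ has zero length on every fragment with $(\varphi\circ\gamma)'>0$ almost everywhere. Let $U$ be the intersection of these sets over $\varphi=\pm d(z,\cdot)$, with $z$ in a countable dense set. The property of having a representation passes to countable unions (Bate, 2015, Lemma 2.4), which gives (3.1).

On any fragment whose domain has positive measure, one of these derivatives is positive on a compact set of positive measure. Otherwise we would have $d(\gamma(s),\gamma(t))\le\operatorname{Lip}(\gamma)\,|[s,t]\setminus\operatorname{Dom}\gamma|$, which is impossible near a density point. So $U$ is purely unrectifiable.

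By (3.1), every purely unrectifiable subset of $U^c$ is $\mu$-null. Thus $U$ has the largest possible mass and is unique up to null sets.

**THEOREM 2.** *In model (1.1), let the design be i.i.d. with an arbitrary law $\mu$.*

1. *For every estimate $T$, a generic $m\in C$ satisfies $\limsup\rho_n(T,m)\ge\limsup M_n^U$.*
2. *If $\mathcal X$ is doubling, some estimate $T$, depending on $\mu$, satisfies $\rho_n(T,m)\le M_n^U+o(1)$ for each $m\in C$.*

*Consequently, on a doubling space,*

$$I(\mu)=\limsup_{n\to\infty}M_n^U,\qquad \frac{\mu(U)}{400D^6}\le I(\mu)\le2\mu(U).\tag{3.2}$$

The upper bound rests on the next result.

**Proposition 2.** *Let $\mathcal X$ be doubling. For every law $\mu$ and Borel set $V$, there is an estimate $\tilde m$ such that $\limsup\rho_n^V(\tilde m,m)\le2\mu(V\cap U)$ for each $m\in C$.*

*Proof of Proposition 2.* See Appendix B.

The estimate averages over long thin tubes around the fragments in (3.1). Its bias is small because $m$ is differentiable along these fragments. The difficulty lies in the variance, since for a general $\mu$ a thin tube may miss most of the nearby mass. Lemma 4 shows that long tubes nevertheless contain many more than $h_n(x)^{-2}$ observations, for most $x$.

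*Proof of Theorem 2.* Choose compact sets $S_j\subset U\cap\operatorname{supp}\mu$ with $\mu(U\setminus S_j)\to0$. All their points are recurrent. Using $\hat m_n$ on $U\setminus S_j$ shows that

$$M_n^{S_j}\le M_n^U\le M_n^{S_j}+2\mu(U\setminus S_j).$$

Apply Theorem 1 to each $S_j$ and intersect the generic sets. This proves Statement 1.

For Statement 2, use on $U$ an estimate whose maximal risk is within $1/n$ of $M_n^U$. On $U^c$, use the estimate of Proposition 2 with $V=U^c$. The inequalities in (3.2) follow from Proposition 1 and from the bound for $\hat m_n$. ∎

The geometric assumption of Theorem 1 cannot be dropped. A compact set that is not purely unrectifiable contains the image of a fragment of positive length. That image is a doubling space, and its 1-Lipschitz functions extend to members of $C$. If $\mu$ is normalized length on the image, then $\liminf M_n>0$ by Proposition 1, while $I(\mu)=0$ by Theorem 2.

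## 4. EXAMPLES OF DESIGNS AND DESIGN ADAPTATION

### 4.1. Hölder Classes

Functions that are Hölder of order $\beta<1$ for $d$ are Lipschitz for the metric $d^\beta$. For that metric every Borel set is purely unrectifiable. Indeed, a fragment would make $d(\gamma(s),\gamma(t))$ comparable to $|t-s|^{1/\beta}$. Near a density point of its domain, one can pass from $s$ to $t$ in $k$ steps of length at most $2|t-s|/k$. For large $k$ this contradicts the triangle inequality for $d$.

Theorem 1 therefore applies to Hölder classes on every compact set of recurrent points. For a loss carried by $[0,1]$, examples are the uniform i.i.d. design, any dense deterministic sequence, and a centered Gaussian random walk.

### 4.2. Lipschitz Classes in Euclidean Space

On the real line, the purely unrectifiable sets are the Lebesgue null sets. Hence $I(\mu)$ is the asymptotic minimax risk over the singular part of $\mu$. For the Cantor distribution nothing is gained by fixing $m$. For every law with a density, including the vanishing and diverging densities in Section 4.2 of Guerre (2000), $I(\mu)=0$.

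In the plane, singularity no longer decides. Let $\nu$ be any singular law on the line. The product of $\nu$ with the uniform law has $\mu(U)=0$, by Fubini's theorem. The product $\nu\otimes\nu$ has $\mu(U)=1$, because a Lipschitz map into a product of two null sets has zero derivative almost everywhere.

### 4.3. A Space That Is Not Doubling

**Proposition 3.** *There is a law $\mu$ on a compact metric space with $\mu(U)=0$ and $I(\mu)>0$.*

*Proof of Proposition 3.* Put $r_j=4^{-j}$ and $P_j=\prod_{i\le j}4^i$. On $\mathcal Y=\prod_{j\ge1}\{1,\dots,4^j\}$, let two sequences be at distance $r_j$ if they first differ at index $j$. Give $[0,1]\times\mathcal Y$ the maximum metric and the uniform product law $\mu$. Fubini's theorem gives $\mu(U)=0$.

With independent uniform signs $e(\cdot)$, the function

$$m(t,y)=\sum_j\frac{r_j}4\,e(y_1,\dots,y_j)$$

belongs to $C$. Take $n=P_j/r_j^2$. Every ball of radius $r_j$ has mass at least $1/P_j$, so $h_n(x)\le2r_j$ with probability tending to one.

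Changing one sign of level $j$ moves $m$ by $r_j/2$ on a set of mass $1/P_j$. The Kullback–Leibler divergence is $1/8$, so the total variation distance is at most $1/4$. For any estimate, the average over the signs of

$$\int\mathbb P_m(R_n|T_n-m|\ge1/8)\,d\mu$$

is therefore at least $3/8-o(1)$ as $j\to\infty$. By the reverse Fatou lemma, some choice of signs has $\limsup\rho_n(T,m)\ge3/512$. ∎

### 4.4. Adaptation to an Unknown Design Law

The estimate of Theorem 2 uses $\mu$. In Euclidean space this knowledge is worth at most a constant factor.

**THEOREM 3.** *Let $\mathcal X$ be a Euclidean space and let the design be i.i.d. There is an estimate $\tilde m$, not depending on $\mu$, such that*

$$\sup_\mu\sup_{m\in C}\rho_n(\tilde m,m)\le2+o(1)$$

*and, for every $\mu$ and every $m\in C$,*

$$\limsup\rho_n(\tilde m,m)\le2\mu(U)\le800D^6\,I(\mu).$$

*Proof of Theorem 3.* See Appendix B.

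## 5. CONCLUSION AND FURTHER COMMENTS

For i.i.d. designs on doubling spaces with Gaussian errors, (3.2) says exactly how far Guerre's bound can be lowered at every fixed regression function. On compact purely unrectifiable sets of recurrent points, the exact lower bound needs neither independent sampling nor a doubling space.

The constant is identified as a minimax risk and is not computed in closed form. We have not shown that it can be attained exactly without knowing $\mu$. Our upper bounds concern the integrated risk, and we make no corresponding claim at almost every point. Normality is essential to Step 2 of the proof of Theorem 1, and the exact constant for other error laws is left open.

## APPENDIX A

*Proof of Lemma 1.* A *chain* is a finite sequence of points. Its length is the sum of the distances between consecutive points. We first prove the following claim, by a compactness argument modeled on Lemma 2.5 of Aliaga *et al.* (2022).

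*Given $\ell,\delta>0$, there is $r\in(0,1]$ with the following property. Every chain in $S_r$ of length at most $\ell$ can be cut, at some of its steps longer than $r$, into blocks whose end-to-end distances sum to at most $\delta$.*

Suppose that the claim fails for a sequence of chains with $r_k\to0$. Parametrize each chain by cumulative length. Its graph is then the graph of a 1-Lipschitz map on a finite set, and it lies within $r_k$ of the compact set $[0,\ell]\times S$. Along a subsequence, these graphs converge in Hausdorff distance to the graph of a 1-Lipschitz map $\gamma:J\to S$, with $J$ compact.

For $\varphi\in C$, extend $\varphi\circ\gamma$ affinely across the gaps of $J$. Its derivative vanishes almost everywhere on $J$. Otherwise $\varphi\circ\gamma$, and hence $\gamma$, would be bi-Lipschitz on a compact set of positive measure, contrary to the assumption on $S$. Taking $\varphi=d(\gamma(s),\cdot)$ gives

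$$d(\gamma(s),\gamma(t))\le|[s,t]\setminus J|,\qquad s\le t\text{ in }J.\tag{A.1}$$

Select finitely many gaps of $J$ so that the others have total length less than $\delta$. For large $k$, consider the step of the $k$th chain that spans the midpoint of a selected gap. The endpoints of this step converge to those of the gap, both in parameter and in position. In particular the step is eventually longer than $r_k$. Cut the chain at these steps. By (A.1), the sum of the end-to-end distances of the blocks has a limit less than $\delta$. This contradiction proves the claim.

Apply the claim with $\delta=\theta/2$ and $\ell=2H/\theta$, where $H=\operatorname{diam}S+2$. Define the cost of a step by

$$c(z,z')=\begin{cases}(1-\theta)\Delta f+\theta d(z,z')&\text{if }z,z'\in S_r\text{ and }d(z,z')\le r,\\ d(z,z')&\text{otherwise.}\end{cases}$$

Every step satisfies $(1-\theta)\Delta f+\theta d\le c\le d$.

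We show that every chain from $y$ to $x$ costs at least $d(y,x)-\theta$. Deleting an interior point outside $S_r$ does not increase the cost. An endpoint outside $S_r$ is handled by the triangle inequality, since the adjacent step costs its full length. So we may assume that the chain lies in $S_r$.

If its length exceeds $\ell$, it costs at least $\theta\ell-H=H\ge d(y,x)$. Otherwise, cut it as in the claim. The cut steps cost their lengths, which sum to at least $d(y,x)-\delta$. The blocks together cost at least $-\delta$, because the increments of $f$ telescope within each block. This proves the bound.

Let $F(x)$ be the infimum of $g(y)$ plus the cost of a chain from $y$ to $x$, over all $y$ and all chains. Then $g-\theta\le F\le g$. Appending a step gives $\Delta F\le c(z,z')$. Applying this to both orders of a pair yields $F\in C$ and the inequality of the lemma. ∎

Define $b_n(x)$ as in (1.2), with $\mathbb E\nu_n$ in place of $\nu_n$. Then $b_n\ge n^{-1/2}$. The function $b_n$ is 1-Lipschitz, since $B(x,h)\subset B(x',h+d(x,x'))$.

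**Lemma 2.** *For an i.i.d. design with law $\mu$, $b_n\to0$ uniformly on compact subsets of $\operatorname{supp}\mu$. At each point of the support, $h_n/b_n\to1$ in probability.*

*Proof of Lemma 2.* Pointwise convergence of $b_n$ follows from its definition, and the Lipschitz property makes it uniform on compact sets. Write $b=b_n(x)$. The variable $\nu_n(B(x,tb))$ is binomial. Its mean is at least $b^{-2}$ if $t>1$, and at most $b^{-2}$ if $t<1$. By Chebyshev's inequality, with probability tending to one, it exceeds $(tb)^{-2}$ in the first case and is below $(tb)^{-2}$ in the second. ∎

*Proof of Proposition 1.* We use Assouad's method. Write $b=b_n$. Take a maximal subset of $S$ whose distinct points satisfy $d(z,z')>\min(b(z),b(z'))/4$. It is finite, and the balls $B(z,b(z)/4)$ cover $S$.

Join two centers if $d(z,z')<(b(z)+b(z'))/2$. In that case $b(z)/3<b(z')<3b(z)$. So $z$ and its neighbors lie in $B(z,2b(z))$ and are more than $b(z)/12$ apart. There are at most $D^6$ of them, and the graph can be colored with $D^6$ colors. For some color class, the balls $B(z,b(z)/4)$ cover $\mu_n$-mass at least $\mu_n(S)/D^6$.

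For $z$ in this class, let $\varphi_z=\frac12(b(z)/2-d(\cdot,z))_+$. These functions are positive on disjoint sets, so every sum $m=\sum_z\pm\varphi_z$ belongs to $C$. Changing the sign at $z$ gives Kullback–Leibler divergence

$$2\int\varphi_z^2\,d\mathbb E\nu_n\le\tfrac12\,(b(z)/2)^2\,\mathbb E\nu_n(B(z,b(z)/2))\le\tfrac12,$$

and hence total variation distance at most $1/2$. On $B(z,b(z)/4)$, it changes $m(x)$ by at least $b(z)/4\ge b(x)/5$. For such $x$, the average over the signs of $\mathbb P_m(|T_n(x)-m(x)|\ge b(x)/10)$ is thus at least $1/4$.

Now integrate over $x$. In the deterministic case $h_n=b$, and in the i.i.d. case Lemma 2 applies. ∎

## APPENDIX B

Throughout this appendix, $\mathcal X$ is doubling and the design is i.i.d. with law $\mu$. Then $n\,b_n(x)^2\mu(B(x,b_n(x)))\ge1$. The first lemma shows that a similar bound holds on smaller balls at most points.

**Lemma 3.** *For $a\in(0,1]$ there is a constant $C_{a,D}$ such that, for all $n$ and $\eta>0$,*

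$$\mu\{x:\ n\,b_n(x)^2\mu(B(x,a\,b_n(x)))\le\eta\}\le C_{a,D}\,\eta .$$

*Proof of Lemma 3.* Write $b=b_n$, which is bounded away from zero. Go through the ranges $2^k\le b(x)<2^{k+1}$ in increasing order. At each stage, add a maximal family of balls $B(x,b(x))$ that are disjoint from each other and from those already chosen. This produces disjoint balls $B(x_i,t_i)$, with $t_i=b(x_i)$, such that every $B(x,b(x))$ meets one of them with $t_i<2b(x)$. Attach $x$ to such an index $i$.

For $j\ge0$, the points attached to $i$ with $2^{j-1}t_i<b(x)\le2^jt_i$ lie in $B(x_i,2^{j+1}t_i)$. Cover this ball by balls of diameter at most $a2^{j-1}t_i$. The number needed depends only on $a$ and $D$. Suppose that one of them contains such a point $x$ from the set in the lemma. It then lies in $B(x,ab(x))$, so its mass is at most

$$\frac{\eta\,4^{1-j}}{nt_i^2}\le\eta\,4^{1-j}\mu(B(x_i,t_i)).$$

Summing over $j$ and $i$ completes the proof. ∎

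We now choose a random fragment through each point. With $P$ as in (3.1), define the finite measure

$$\Lambda(d\gamma,dt)=(1+|\operatorname{Dom}\gamma|)^{-1}\,\mathbb 1(t\in\operatorname{Dom}\gamma)\,dt\,P(d\gamma).$$

Its image under $(\gamma,t)\mapsto\gamma(t)$ dominates $\mu|_{U^c}$. Hence some $Q\ll\Lambda$ has image exactly $\mu|_{U^c}$.

Let $\pi$ be the product of $\mu$ and the uniform law on $[0,1]$, and let $\pi_0$ be its restriction to $U^c\times[0,1]$. Fragments form a Borel subset of a Polish space (Bate, 2015, Lemma 2.7), so $Q$ can be disintegrated. This gives a Borel map $(x,\omega)\mapsto(\gamma,t)$, defined $\pi_0$-almost everywhere, which satisfies $\gamma(t)=x$ and carries $\pi_0$ to $Q$.

The *path* at $(x,\omega)$ is $p(\tau)=\gamma(t+\tau)$, defined on $J=\operatorname{Dom}\gamma-t$. Where the map is undefined, take $J=\{0\}$ and $p(0)=x$. Define the tube

$$W_p(w,l)=\{y:\ d(y,p(\tau))\le w\text{ for some }\tau\in J\cap[-l,l]\}.$$

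For $y$ in the tube, let $\tau(y)$ be the least such $\tau$.

**Lemma 4.** *For all $a\in(0,1]$ and $H>0$,*

$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \pi_0\{n\,b_n(x)^2\,\mu(W_p(a\,b_n(x),K\,b_n(x)))<H\}=0 .$$

*Proof of Lemma 4.* Fix $\eta>0$ and let

$$G_n=\{x\in\operatorname{supp}\mu:\ n\,b_n(x)^2\mu(B(x,a\,b_n(x)/2))>\eta\}.$$

Fix a fragment $\gamma$, with $d(\gamma(t),\gamma(t'))\ge k_\gamma|t-t'|$, and write $\beta(t)=b_n(\gamma(t))$. Let $E$ be the set of $t$ for which $\gamma(t)\in G_n$ and the path $\gamma(t+\cdot)$ satisfies the inequality in the lemma. By Lemma 2, $\beta\le\bar\beta_n$ on $E$ for some sequence $\bar\beta_n\to0$.

Put $I_t=(t-K\beta(t),\,t+K\beta(t))$. Call $t\in E$ *terminal* if $\beta\le2\beta(t)$ on $E\cap I_t$. We use a standard point-picking argument. From a nonterminal $t$, move to a point of $E\cap I_t$ where $\beta$ is more than twice as large, and repeat. The process stops at a terminal point $t^*$. Summing a geometric series shows that the total displacement is less than $K\beta(t^*)$. Hence the intervals $I_t$ with $t$ terminal cover $E$.

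Let $t$ be terminal and $t'\in E\cap I_t$. The ball $B(\gamma(t'),a\beta(t')/2)$ has radius at most $a\beta(t)$, so it lies in the tube at $t$. Its mass exceeds $\eta/(4n\beta(t)^2)$. Parameters more than $2a\beta(t)/k_\gamma$ apart give disjoint balls. As the tube has mass less than $H/(n\beta(t)^2)$, a set of parameters separated in this way has at most $4H/\eta$ elements. Taking a maximal one, we get

$$|E\cap I_t|\le\frac{4H}\eta\cdot\frac{4a\beta(t)}{k_\gamma}=\frac{8aH}{\eta k_\gamma K}\,|I_t| .$$

Each compact subset of $E$ has a finite cover by terminal intervals in which no point is covered more than twice. Therefore

$$|E|\le\frac{16aH}{\eta k_\gamma K}\,(\operatorname{diam}\operatorname{Dom}\gamma+2K\bar\beta_n).$$

By the reverse Fatou lemma and dominated convergence, the $\Lambda$-measure of $\{(\gamma,t):t\in E\}$ tends to zero as $n\to\infty$ and then $K\to\infty$. The same holds for the finite measure $Q\ll\Lambda$. Finally, $\mu(G_n^c)\le C_{a/2,D}\,\eta$ by Lemma 3, and $\eta$ is arbitrary. ∎

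Next we define countably many candidate estimates. Fix a countable algebra $\mathcal A$ generating the Borel sets of $\mathcal X\times[0,1]$. An index $\alpha=(a,K,A,s)$ consists of positive integers $1/a$ and $K$, a set $A\in\mathcal A$, and a rational-valued $\mathcal A$-simple function $s$.

For a sample of size $N$, write $h=h_N(x)$. The tube $W_p(ah,Kh)$ is *used* if the following three conditions hold:

- $(x,\omega)\in A$;
- $h\ge N^{-3/8}$;
- the tube contains at least $(ah)^{-2}$ of the design points.

In that case, let $Z(x,\omega)$ be the mean of $Y_i-s(x,\omega)\tau(X_i)$ over those points. Otherwise let $Z(x,\omega)=\hat m_N(x)$. Set

$$T_N^\alpha(x)=\int_0^1[Z(x,\omega)]_{1/a}\,d\omega .$$

**Lemma 5.** *For every $m\in C$ and Borel set $V$, $\ \inf_\alpha\limsup_N\rho_N^V(T^\alpha,m)\le2\mu(V\cap U)$.*

*Proof of Lemma 5.* We start with two facts that hold $\pi_0$-almost everywhere. Since $Q\ll\Lambda$, Lebesgue's differentiation theorem gives a measurable $s_0(x,\omega)$ with

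$$m(p(\tau))=m(x)+s_0\tau+o(\tau),\qquad \tau\to0\text{ in }J.\tag{B.1}$$

Also, the set where $\sup_{r>0}\mu(B(x,r))/r=\infty$ has zero length, by Vitali's covering lemma. It is therefore null for $\mu|_{U^c}$. Outside this set, the definition of $b_N$ gives

$$\liminf N^{1/3}b_N(x)>0.\tag{B.2}$$

Fix $a$ and $\eta>0$, and write $b=b_N(x)$. By Lemma 4, choose $K$ so that

$$Nb^2\mu(W_p(ab/4,Kb/2))\ge8/a^2\tag{B.3}$$

outside a set of $\pi_0$-measure at most $\eta+o(1)$. Then choose $s$ and $A$ with

$$\pi_0\{|s-s_0|>a/(4K)\}\le\eta,\qquad \pi(A\,\triangle\,(U^c\times[0,1]))\le\eta .$$

Take $(x,\omega)$ outside these three exceptional sets. If $x\in U$, then $Z=\hat m_N(x)$, whose weighted risk given the design is at most 2.

Suppose that $x\notin U$. With probability tending to one, $b/2\le h\le2b$ by Lemma 2, and $h\ge N^{-3/8}$ by (B.2). By Chebyshev's inequality, the nonrandom tube in (B.3) also contains at least $4/(ab)^2$ design points with probability tending to one. On these events it lies in $W_p(ah,Kh)$, and $4/(ab)^2\ge(ah)^{-2}$, so the latter tube is used. Given the design, $Z$ then has variance at most $(ah)^2$. By (B.1), its bias is at most

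$$ah+|s-s_0|Kh+o(h)\le2ah$$

for large $N$. By (2.1), the weighted conditional risk of $[Z]_{1/a}$ is at most $(\sqrt5\,a+\psi(1/a))^2$.

In all remaining cases, (2.1) bounds that risk by $(2/a+\psi(1/a))^2$. Every event above depends on the data only through the design. Jensen's inequality and dominated convergence give

$$\limsup_N\rho_N^V(T^\alpha,m)\le2\mu(V\cap U)+(\sqrt5\,a+\psi(1/a))^2+3\eta\,(2/a+\psi(1/a))^2.\tag{B.4}$$

Let $\eta\to0$ and then $a\to0$. ∎

*Proof of Proposition 2.* We select a candidate by hold-out validation. List the indices as $\alpha_1,\alpha_2,\dots$, with repetitions allowed, so that $\alpha_1$ has $A=\emptyset$ and $\alpha_j$ has $1/a\le j$. For large $n$, put $n'=\lceil n^{7/8}\rceil$ and $N=n-n'$. Compute $T^j=T_N^{\alpha_j}$ from the first $N$ observations. Let $\hat\jmath$ minimize, over $j\le\log n$,

$$\Xi_j=\frac1{n'}\sum_{i=N+1}^n\mathbb 1_V(X_i)R_N(X_i)^2\big\{(T^j(X_i)-Y_i)^2-(\hat m_N(X_i)-Y_i)^2\big\}.$$

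Put $\mathcal L_j=\int_VR_N^2(T^j-m)^2d\mu$, and note that $T^1=\hat m_N$. Given the first $N$ observations, the summands are i.i.d. with mean $\mathcal L_j-\mathcal L_1$.

We have $R_N|T^j-\hat m_N|\le j$, and $R_N\le n^{3/8}$ wherever $T^j\ne\hat m_N$. Each summand is thus bounded in absolute value by

$$j^2+2jR_N(X_i)\,|\hat m_N(X_i)-m(X_i)|+2jn^{3/8}|\varepsilon_i| .$$

Its second moment is at most $39j^4n^{3/4}$. Hence $\mathbb E|\Xi_j-(\mathcal L_j-\mathcal L_1)|\le7j^2n^{-1/16}$, and

$$\mathbb E\mathcal L_{\hat\jmath}\le\min_{j\le\log n}\rho_N^V(T^{\alpha_j},m)+14(\log n)^3n^{-1/16}.$$

It remains to pass from the weight $R_N$ to $R_n$. Let $\delta=n^{-1/16}$ and define

$$\tilde m_n(x)=\begin{cases}T^{\hat\jmath}(x)&\text{if }R_N(x)^2\ge(1-\delta)R_n(x)^2,\\ \hat m_n(x)&\text{otherwise.}\end{cases}$$

By (1.2), the first case occurs whenever validation points make up at most a fraction $\delta$ of the design points in $B(x,h_n(x))$. By exchangeability, this fraction has mean $n'/n$. So the second case has probability at most $n'/(n\delta)\to0$. It depends only on the design, and therefore contributes at most $2n'/(n\delta)$ to the risk. We obtain

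$$\rho_n^V(\tilde m,m)\le(1-\delta)^{-1}\min_{j\le\log n}\rho_N^V(T^{\alpha_j},m)+o(1),\tag{B.5}$$

where the remainder depends only on $n$. Lemma 5 completes the proof. ∎

*Proof of Theorem 3.* Take $V=\mathcal X$. The preceding construction then uses $\mu$ only through the paths. Add to each index an $\mathcal A$-simple vector field $v(x,\omega)$ with rational coordinates. In the definition of $Z$, replace the path by the line $\tau\mapsto x+\tau v$, $\tau\in\mathbb R$. The candidates are still countable and no longer depend on $\mu$. The proof of (B.5) is unchanged, and the choice $j=1$ gives the uniform bound.

We verify Lemma 5 for these candidates, keeping the paths $p$ for the analysis. For $\pi_0$-almost every $(x,\omega)$, the derivative $v_0=p'(0)$ exists and $0$ is a density point of $J$. As $m$ is Lipschitz, (B.1) then gives

$$m(x+\tau v_0)=m(x)+s_0\tau+o(\tau),\qquad\tau\to0\text{ in }\mathbb R .$$

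After choosing $K$, choose $v$ with $\pi_0\{\|v-v_0\|>a/(4K)\}\le\eta$. Outside this fourth exceptional set, and for $b/2\le h\le2b$, each point of the tube in (B.3) lies within

$$ab/4+ab/8+o(b)\le ah$$

of some $x+\tau v$ with $|\tau|\le Kh$. The straight tube therefore contains the tube in (B.3). The bias is at most

$$ah+\|v-v_0\|Kh+|s-s_0|Kh+o(h)\le2ah .$$

So (B.4) holds with $4\eta$ in place of $3\eta$, and $\limsup\rho_n(\tilde m,m)\le2\mu(U)$. The last inequality of the theorem follows from (3.2). ∎
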